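# Less Error with Less Effort: Limits on Improving Geometric Quadrotor Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramp and Papadopoulos call a quadrotor controller superior if it gives less error while its running RMS thrust stays lower. We read both requirements pointwise in time and study how much improvement they permit. The model is nonlinear and disturbance-free, commands are constant, and attitude responses share their total thrust. Competing inputs are otherwise arbitrary. Every nontrivial convergent attitude response of their surface-based controller is beaten by one that arrives in finite time. For roll and pitch steps with closed-loop rates $\lambda_2\ge3\lambda_1$, the earliest arrival lies between $2/\lambda_1+2/\lambda_2$ and $5/\lambda_1$ after braking begins. Among that controller's convergent position steps from hover, exactly the vertical climbs are unbeatable. Geometric PD attitude control has a sharp damping threshold $\zeta^*\approx0.847$. Above it every roll or pitch step is beaten, and below it all sufficiently small ones are unbeatable. Large-step versions are proved under an explicit inertia bound.

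## I. Introduction

A quadrotor steers six degrees of freedom with four rotor thrusts, and its response can often be made to look better simply by spending more thrust. Ramp and Papadopoulos [1] (see also [2]) use a demanding rule to exclude this. A controller is tuned so that its running RMS thrust never exceeds that of a benchmark, and only then are the errors compared. On this basis [1] reports that its surface-based controller improves on the geometric controller of [3]. This leaves open whether the new controller can be improved in turn, by how much, and whether some controllers admit no improvement at all.

The closest theory is inverse optimality [4], [5], which shows that a feedback minimizes an integral cost. A cost that penalizes velocity does not exclude an improvement of the above kind. On the double integrator, a quadratic cost on error and input alone, discounted or not, yields only damping ratios up to $1/\sqrt2$. Minimum-norm redesign [6], applied to attitude control in [7], has a similar aim, but compares torques at a common state rather than along two trajectories. Other related work treats time-domain limits of linear plants [8] and simulates the effect of tuning on quadrotor rankings [9]. Off-axis motion can outperform a single-axis rotation [10], so a lower bound cannot assume that the competitor stays on the axis.

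To our knowledge, this comparison has not been characterized before. The contributions, for the setting of Sections II and III, are as follows.

(a) A test decides whether a single-axis response can be beaten by any three-dimensional motion. It is exact when the braking arcs are small and end at zero error.

(b) Every nontrivial convergent surface-based attitude response is beaten. For roll and pitch steps, under a gain condition met by both tunings in [1], the earliest arrival is bounded on both sides.

(c) For small roll and pitch steps, geometric PD control remains unbeatable beyond $1/\sqrt2$, up to a sharp threshold $\zeta^*\approx0.847$.

(d) The convergent surface-based position steps from hover are completely classified.

## II. Quadrotor Kinetics Model

We use the model of [1] without disturbances. With inertial axes $\mathbf E_i$, body axes $\mathbf e_i$ and cross product map $S$,

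$$
\begin{aligned}
\dot{\mathbf x}&=\mathbf v,& m\dot{\mathbf v}&=-mg\mathbf E_3+f\mathbf R\mathbf e_3,\\
\dot{\mathbf R}&=\mathbf RS(\boldsymbol\omega),& \mathbf J\dot{\boldsymbol\omega}&=\mathbf u-\boldsymbol\omega\times\mathbf J\boldsymbol\omega .
\end{aligned}\tag{1}
$$

The rotor thrusts $\mathbf F=(f_1,\dots,f_4)$ give $f=\sum f_i$, $u_1=d(f_2-f_4)$, $u_2=d(f_3-f_1)$ and $u_3=b_T(f_2+f_4-f_1-f_3)$. Here $d$ is the arm length and $b_T$ the torque coefficient. These four linear forms are orthogonal, so

$$
\|\mathbf F\|^2=\frac{f^2}{4}+\frac{u_1^2+u_2^2}{2d^2}+\frac{u_3^2}{4b_T^2}.\tag{2}
$$

Throughout, $\mathbf J=\operatorname{diag}(J_1,J_2,J_3)$ and $2b_T^2\le d^2$, as for the vehicle of [1]. A *response* is a solution of (1) on $[0,\infty)$ with locally square integrable $\mathbf F$.

## III. Limits of the Tracking Controls

Both flight modes of [1] are considered, with constant commands.

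- *Attitude Control Mode (ACM).* The command is normalized to $\mathbf R_d=\mathbf I$. The error $\rho$ is the rotation angle of $\mathbf R$; both error functions of [1] increase with it. The total thrust does not affect attitude, so compared responses share the same $f(t)$.
- *Position Control Mode (PCM).* The command is $\mathbf x_d=\mathbf 0$ with heading $\mathbf E_1$, and $\rho=\|\mathbf x\|$.

A *rival* of a response is a response from the same initial state, marked by a tilde, such that

$$
\int_0^t\|\tilde{\mathbf F}\|^2\le\int_0^t\|\mathbf F\|^2
\quad\text{and}\quad \tilde\rho(t)\le\rho(t)\qquad\text{for all }t\ge0.\tag{3}
$$

The first inequality is the condition $\Delta f_{RMS}(t)\le0$ of [1]. The second is our reading of "least error", which [1] does not formalize.

A rival *beats* the response if $\tilde\rho(t)<\rho(t)$ for some $t$. A response is *unbeatable* if it is its own only rival. A closed-loop response is *convergent* if its control law is defined for all time and the controlled state tends to the commanded equilibrium.

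### A. Attitude Control Mode

*1) Controllers and step responses.* The surface-based law of [1] has positive gains and reads

$$
\mathbf u=\boldsymbol\omega\times\mathbf J\boldsymbol\omega-\mathbf J\Big(\frac{k_R}{k_\omega}\dot{\mathbf e}_R+\eta(k_R\mathbf e_R+k_\omega\boldsymbol\omega)\Big).\tag{4}
$$

The vector $\mathbf e_R$ is $\sin(c\rho)$ times the rotation axis of $\mathbf R$, where $c=1$ or $c=1/2$ for the two error sets of [1]. Put $\lambda_1=ck_R/k_\omega$ and $\lambda_2=\eta k_\omega$.

The *benchmark* [3] has $c=1$, positive diagonal gain matrices, and

$$
\mathbf u=\boldsymbol\omega\times\mathbf J\boldsymbol\omega-\mathbf K_R\mathbf e_R-\mathbf K_\omega\boldsymbol\omega .\tag{5}
$$

The *geodesic law* (cf. [11]) is (5) with $\mathbf e_R$ replaced by the rotation vector of $\mathbf R$.

Let $\mathbf e\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ have moment of inertia $J_e$. A response is *single-axis* if $\mathbf R=\exp(yS(\mathbf e))$, so that $\mathbf u=J_e\ddot y\,\mathbf e$. An attitude *step* starts from $y=y_0\in(0,\pi)$ and $\boldsymbol\omega=\mathbf 0$. Under the three laws a step stays single-axis and obeys, respectively,

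$$\ddot y=-(\lambda_1\cos cy+\lambda_2)\dot y-\lambda_1\lambda_2c^{-1}\sin cy,\tag{6}$$

$$\ddot y=-2\zeta\omega_n\dot y-\omega_n^2\sin y,\tag{7}$$

$$\ddot y=-2\zeta\omega_n\dot y-\omega_n^2y.\tag{8}$$

Here $J_e\omega_n^2$ and $2J_e\zeta\omega_n$ are the gains of (5) on the axis $\mathbf e$.

*2) The braking test.* A *braking arc* is a maximal open interval $(t_0,t_1)$ on which $y\ddot y>0$. For a bounded arc, consider the condition

$$
|\ddot y(t)|/(t_1-t)\ \text{ is nondecreasing on }(t_0,t_1).\tag{9}
$$

Let $r=|y(t_0)|$ and $Z=\int_{t_0}^{t_1}(t_1-t)|\ddot y|\,dt$. Let $\kappa_1=\max_iJ_e/J_i$ and $\kappa_2=\max_i|J_e/J_i-1|$. With $\Gamma=\kappa_1e^{\kappa_2r/2}$, the second condition is

$$
Z\Lambda(r)<4,\qquad \Lambda(r)=2(1+\kappa_2)\Gamma\,\frac{\tan(r/2)}{r}+\kappa_2r\Gamma^2 .\tag{10}
$$

The function $\Lambda$ is increasing.

**Proposition 1.** *Consider a single-axis response with $y$ real analytic on $[0,\infty)$, $|y|<\pi$ and $\ddot y\not\equiv0$.*

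*(i) Every rival coincides with it until the first braking arc begins.*

*(ii) If (9) fails on some bounded braking arc, the response is beaten.*

*(iii) If every braking arc is bounded, ends at a zero of $y$, and satisfies (9) and (10), the response is unbeatable.*

*Moreover, on an arc ending at a zero of $y$, (9) implies $Z\le2r$. Thus (10) is then automatic for $r$ below a constant depending only on $\mathbf J$.*

**Proof.** See Appendix B.

A step under (6), (7) or (8) starts with $y\ddot y<0$. By (i), an analytic rival agrees with it on an interval, and hence forever. So no tuning of any of the three laws beats any tuning of another on a roll or pitch step.

*3) The surface-based controller.* Other inputs do beat (4), from any initial attitude and rate for which it converges.

**Proposition 2.** *For all positive gains and either error set, every convergent response of (4) other than the equilibrium is beaten by a response that is at rest at the command after a finite time.*

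**Proof.** See Appendix C.

The cause is the surface structure itself, which forces the linearized loop to have the real poles $-\lambda_1,-\lambda_2$. The next result limits the improvement.

**Proposition 3.** *Consider any roll or pitch step under (4) with $\lambda_2\ge3\lambda_1$. Its moment changes sign once, at a time $t_0$. Let $T^*$ be the infimum of the times after which some rival is at rest at the command. Then*

$$
\frac2{\lambda_1}+\frac2{\lambda_2}\ \le\ T^*-t_0\ \le\ \frac5{\lambda_1}.\tag{11}
$$

*If $y_0$ is sufficiently small and $\lambda_2/\lambda_1$ sufficiently large, then $T^*-t_0\le2.06/\lambda_1$.*

**Proof.** See Appendix C.

The lower bound in (11) therefore cannot be raised by a uniform factor greater than $1.03$.

*4) The damping threshold.* Define

$$
\zeta^*=\cos\phi^*\approx0.8471,\qquad\text{where}\quad 4\phi^*+\sin2\phi^*=\pi .\tag{12}
$$

For large steps we use the inertia bound

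$$
\kappa_1\le1.1,\qquad\kappa_2\le0.3 .\tag{13}
$$

**Proposition 4.** *Consider roll or pitch steps under the benchmark or the geodesic law.*

*(i) If $\zeta>\zeta^*$, every step is beaten.*

*(ii) If $0<\zeta<\zeta^*$, every step smaller than a bound depending on $\zeta$ and $\mathbf J$ is unbeatable.*

*(iii) Under (13), a step of the geodesic law with $y_0\le\pi/2$ is unbeatable if and only if $\zeta\le\zeta^*$.*

*(iv) Under (13), every step of the benchmark with $y_0<\pi$ and $\zeta\le1/\sqrt2$ is unbeatable.*

**Proof.** See Appendix D.

An oscillating response forces each rival through zero error at prescribed times. This alone does not make it unbeatable, as the range $\zeta^*<\zeta<1$ shows.

### B. Position Control Mode

With positive gains $k_x,k_v,a_x$, the position controller of [1] uses

$$
\mathbf U=mg\mathbf E_3-m\frac{k_x}{k_v}\mathbf v-a_x(k_x\mathbf x+k_v\mathbf v),\qquad f=\mathbf U\cdot\mathbf R\mathbf e_3 .\tag{14}
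$$

The attitude command $\mathbf R_x$ has third column $\mathbf U/\|\mathbf U\|$. Its first column is the normalized projection of $\mathbf E_1$ orthogonal to $\mathbf U$. The moment is the tracking form of (4), whose feedforward makes $\mathbf R_x^T\mathbf R$ obey the same closed-loop equation as $\mathbf R$ in the ACM.

A *position step* starts from $\mathbf x\ne\mathbf 0$, $\mathbf R=\mathbf I$ and $\mathbf v=\boldsymbol\omega=\mathbf 0$.

**Proposition 5.** *For all positive gains and either error set, a convergent position step of this controller is unbeatable if it is a vertical climb, and is beaten otherwise.*

**Proof.** See Appendix E.

The lower bounds above remain valid if rivals must obey rotor limits. The improvements in Propositions 1, 2, 4 and 5 can be made with uniformly small changes of thrust. They therefore respect any limits that the original response meets with a margin.

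## IV. Results

We apply the propositions to the data of [1], where $\mathbf J=\operatorname{diag}(0.0181,0.0196,0.0273)$ kg m², $d=0.23$ m and $b_T=0.0121$ m. The pitch axis has $\kappa_1\approx1.083$ and $\kappa_2\approx0.282$, so (13) holds.

### A. Comparison with the benchmark

The benchmark gains in [1] give $\omega_n=60$ and $\zeta=1$. By Proposition 4(i), its $90^\circ$ pitch response can be beaten. By Proposition 1(i), the surface-based controller does not beat it in the sense of (3). Indeed, the printed gains give initial angular accelerations of $4500$ rad/s² for (4) and $3600$ rad/s² for the benchmark. At equal total thrust, (4) initially spends more.

If the benchmark's pitch damping gain is lowered from $2.352$ to $1.66$, then $\zeta<1/\sqrt2$. No input then beats it on any pitch step below $180^\circ$.

### B. Room left by the surface-based controller

Both tunings in [1] satisfy $\lambda_2\ge3\lambda_1$. For every roll or pitch step, (11) gives the following ranges.

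| Tuning in [1] | $\lambda_1$ | $\lambda_2$ | $T^*-t_0$ |
|---|---|---|---|
| Controller comparison | 37.5 | 120 | 0.070 s to 0.134 s |
| Aggressive maneuver | 5 | 40.08 | 0.449 s to 1 s |

## V. Conclusion and Future Work

Under the comparison (3), surface-based attitude regulation can always be improved when it converges from a nonzero error. For steps with $\lambda_2\ge3\lambda_1$, the attainable braking time was determined within a factor of $2.5$. Geometric PD control admits no improvement on small roll and pitch steps when its damping ratio is below $\zeta^*$.

The improving responses are open-loop constructions, and realizing them by one feedback law remains open. So does a closed-form answer for large benchmark steps with $1/\sqrt2<\zeta<\zeta^*$, and for the benchmark at $\zeta=\zeta^*$. Weaker comparisons of error, such as settling time alone, are not covered.

## Appendix A

Three auxiliary facts are collected here. The monotone weighting in the first is the classical device known as Hardy's lemma.

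**Proposition A.** *Let $a$ be continuous on $[s,t]$ with constant sign $\sigma=\pm1$ on $(s,t)$, and let $|a(\tau)|/(t-\tau)$ be nondecreasing there. Let $\mathbf e$ be a unit vector, $\mathbf p(s)=\mathbf 0$, $\dot{\mathbf p}\in L^2$, and*

$$
\int_s^\tau\big(\|a\mathbf e+\dot{\mathbf p}\|^2-a^2\big)\le0\qquad(s\le\tau\le t).\tag{15}
$$

*With $P=\int_s^t\|\mathbf p\|$ and $Z_{s,t}=\int_s^t(t-\tau)|a|\,d\tau$,*

$$
-\sigma\int_s^t\mathbf e\cdot\mathbf p\ \ge\ \frac{P^2}{2Z_{s,t}} .\tag{16}
$$

*If $a$ is analytic and not identically zero, the hypotheses on $a$ hold for all $t>s$ close to $s$.*

**Proof.** The weight $w=(t-\tau)/|a|$ is nonincreasing. Hence $\min(w,N)$ is a positive mixture of indicators of initial intervals, and (15) gives

$$\int_s^t\min(w,N)\,\big(2a\,\mathbf e\cdot\dot{\mathbf p}+\|\dot{\mathbf p}\|^2\big)\le0 .$$

Let $N\to\infty$, using dominated convergence for the first term and monotone convergence for the second. Since $\int(t-\tau)\dot{\mathbf p}=\int\mathbf p$, we obtain $\int w\|\dot{\mathbf p}\|^2\le-2\sigma\int\mathbf e\cdot\mathbf p$. Cauchy–Schwarz gives

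$$P^2\le\Big(\int(t-\tau)\|\dot{\mathbf p}\|\Big)^2\le Z_{s,t}\int w\|\dot{\mathbf p}\|^2,$$

which proves (16).

For the last claim, the zeros of $a$ are isolated, and we need $|a|+(t-\tau)|a|'\ge0$. This holds near $s$ if $a(s)\ne0$. If $a(s)=0$, then $|a|$ increases just after $s$. ∎

**Proposition B.** *Let $y$ and $a$ be continuous, with $y>0$ on $[s_0,s_2]$ and $0\le s_0<s_1<s_2$. Put $\gamma_0=s_2-s_1$, $\gamma_1=s_0-s_2$ and $\gamma_2=s_1-s_0$. Suppose the three partial sums of $\sum_j\gamma_ja(s_j)$ are positive. Then there is a nonzero $\delta\ge0$, with $\delta(0)=\dot\delta(0)=0$ and $\ddot\delta$ bounded, such that for small $\varepsilon>0$ and all $t$,*

$$
\int_0^t(a-\varepsilon\ddot\delta)^2\le\int_0^ta^2,\qquad |y-\varepsilon\delta|\le|y| .
$$

*The second inequality is strict where $\delta>0$.*

**Proof.** Take $\ddot\delta=h^{-1}\sum_j\gamma_j\mathbf 1_{[s_j,s_j+h]}$ with $h$ small. Then $\delta$ is a moving average of a nonnegative tent function with corners $s_j$. It is supported in $[s_0,s_2+h]$, where $y>0$.

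Let $G(t)=\int_0^ta\ddot\delta$. During the first pulse, $\dot G$ has a positive lower bound. Afterwards, $G$ is within $o(1)$ of a convex combination of the partial sums as $h\to0$. For a fixed small $h$, therefore, $G(t)\ge C\int_0^t\ddot\delta^2$ with $C>0$. The change of effort is $-2\varepsilon G+\varepsilon^2\int_0^t\ddot\delta^2$, which is nonpositive for $\varepsilon\le2C$. ∎

**Proposition C.** *Let $\mathbf Y\ne\mathbf 0$ solve $\dot{\mathbf Y}=(\mathbf A+\mathbf B(t))\mathbf Y$, where $\mathbf B(t)\to0$ and the eigenvalues of $\mathbf A$ are real and negative. Then there are times $s_n\to\infty$ and an eigenvector $\mathbf Y_*$, with eigenvalue $-\mu$, such that*

$$\mathbf Y(s_n+t)/\|\mathbf Y(s_n)\|\to e^{-\mu t}\mathbf Y_*$$

*in $C^1$ on bounded intervals.*

**Proof.** The set of limit points of $\mathbf Y/\|\mathbf Y\|$ at infinity is nonempty and closed. If $\mathbf Y_0$ is the limit along $t_n$, then $\mathbf Y(t_n+t)/\|\mathbf Y(t_n)\|\to e^{\mathbf At}\mathbf Y_0$ in $C^1$ on bounded intervals. The set thus contains the direction of $e^{\mathbf At}\mathbf Y_0$ for every $t\ge0$. By the Jordan form, this direction tends to an eigenvector, which therefore belongs to the set. ∎

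## Appendix B

**Proof of Proposition 1.** Write $a=\ddot y$, and consider any rival.

(a) *Kinematics of the rival.* We split its attitude into a twist about $\mathbf e$ and a swing of that axis, a standard decomposition (cf. [12]). Since $\tilde\rho<\pi$, it has a unit quaternion $(q_0,\mathbf q)$ with $q_0>0$. Put $\tilde y=2\arctan(\mathbf e\cdot\mathbf q/q_0)$ and $\mathbf n=\tilde{\mathbf R}\mathbf e$. Let $\beta$ be the angle between $\mathbf e$ and $\mathbf n$. Both $|\tilde y|$ and $\beta$ are at most $\tilde\rho\le|y|$.

With $\boldsymbol\Omega=\tilde{\mathbf R}\tilde{\boldsymbol\omega}$, we have $2\dot q_0=-\boldsymbol\Omega\cdot\mathbf q$ and $2\dot{\mathbf q}=q_0\boldsymbol\Omega+\boldsymbol\Omega\times\mathbf q$. Therefore

$$
\dot{\tilde y}=\frac{\boldsymbol\Omega\cdot\big(q_0^2\mathbf e+q_0\,\mathbf q\times\mathbf e+(\mathbf e\cdot\mathbf q)\mathbf q\big)}{q_0^2+(\mathbf e\cdot\mathbf q)^2}
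=\frac{\boldsymbol\Omega\cdot(\mathbf e+\mathbf n)}{1+\cos\beta}.
$$

Define $\mathbf p$ by $\tilde{\mathbf R}\mathbf J\tilde{\boldsymbol\omega}/J_e=\dot y\mathbf e+\mathbf p$. Then $\boldsymbol\Omega=(\mathbf I+\mathbf M)(\dot y\mathbf e+\mathbf p)$, where $\mathbf I+\mathbf M=J_e\tilde{\mathbf R}\mathbf J^{-1}\tilde{\mathbf R}^T$ has norm $\kappa_1$.

The matrix $\mathbf M$ is symmetric, has norm $\kappa_2$, and annihilates $\mathbf n$. Hence $\|\mathbf M\mathbf e\|\le\kappa_2\sin\beta$ and $|\mathbf e\cdot\mathbf M\mathbf e|\le\kappa_2\sin^2\beta$. Also $\|\mathbf n-\mathbf e\cos\beta\|=\sin\beta$. It follows that

$$
|\dot{\tilde y}-\dot y-\mathbf e\cdot\mathbf p|\le(1+\kappa_2)\tan(\beta/2)\,\|\mathbf p\|+\tfrac12\kappa_2|\dot y|\beta^2 .\tag{17}
$$

Rotation about $\mathbf e$ does not change $\beta$, so almost everywhere

$$
|\dot\beta|\le\|\boldsymbol\Omega-\dot y\mathbf e\|\le\kappa_1\|\mathbf p\|+\kappa_2|\dot y|\beta .\tag{18}
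$$

(b) *First departure.* Suppose the rival differs from the response. Let $s$ be the largest time such that they agree on $[0,s]$. Then $\mathbf p(s)=\mathbf 0$, $\beta(s)=0$ and $\tilde y(s)=y(s)$.

The angular momentum balance reads $a\mathbf e+\dot{\mathbf p}=\tilde{\mathbf R}\tilde{\mathbf u}/J_e$. So (2), (3) and $2b_T^2\le d^2$ give (15) for all $\tau\ge s$.

If $P=0$ on some $[s,t]$, then (18) and (17) give $\beta=0$ and $\tilde y=y$ there, contradicting the choice of $s$. Thus $P>0$ for every $t>s$. By analyticity, $y$ and $a$ have constant nonzero signs just after $s$. Replacing $\mathbf e$ by $-\mathbf e$ if necessary, assume $y>0$ there.

(c) *No departure while accelerating.* Suppose $a<0$ just after $s$. For $t$ close to $s$, Gronwall's inequality and (18) give $\beta=O(P)$ on $[s,t]$. By (16) and (17),

$$0\ge\tilde y(t)-y(t)\ge P^2\Big(\frac1{2Z_{s,t}}-C\Big),$$

with $C$ independent of $t$. This is impossible, because $Z_{s,t}\to0$ as $t\downarrow s$. Hence $s\in[t_0,t_1)$ for some braking arc, which proves (i).

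(d) *No departure while braking.* Assume the hypotheses of (iii) and take $t=t_1$. On the arc, $y$ is positive and convex and ends at zero, so it decreases. Thus $\beta\le r$ and $\int_s^{t_1}|\dot y|\le r$. Also $\tilde y(t_1)=\beta(t_1)=0$.

Let $P_1(\tau),L_1(\tau)$ be the integrals of $\|\mathbf p\|,|\dot y|$ over $[s,\tau]$. Let $P_2(\tau),L_2(\tau)$ be those over $[\tau,t_1]$. Applying Gronwall's inequality to (18) from both ends gives

$$\beta\le\min\{\kappa_1e^{\kappa_2L_1}P_1,\ \kappa_1e^{\kappa_2L_2}P_2\}.$$

The first entry increases from zero and the second decreases to zero. At some $\tau_*$ they have a common value $\beta_*$. Multiplying them gives $\beta\le\beta_*\le\Gamma P/2$. Integrating separately on the two sides of $\tau_*$ gives

$$\int_s^{t_1}\beta\|\mathbf p\|\le\tfrac12\beta_*P_1(\tau_*)+\tfrac12\beta_*P_2(\tau_*)\le\tfrac14\Gamma P^2 .$$

Since $\tan(\beta/2)\le\beta\tan(r/2)/r$, the right side of (17) integrates to at most $\Lambda(r)P^2/8$. Using (16) and $Z_{s,t_1}\le Z$,

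$$0=\tilde y(t_1)-y(t_1)\le P^2\Big(\frac{\Lambda(r)}8-\frac1{2Z}\Big)<0 .$$

This contradiction proves (iii).

(e) *Necessity.* Suppose (9) fails on an arc, where we may take $y,a>0$. There are $s_0<s_1$ in the arc with $(t_1-s_1)a(s_0)>(t_1-s_0)a(s_1)$. For $s_2<t_1$ close to $t_1$, all three partial sums in Proposition B are positive. The single-axis response $y-\varepsilon\delta$ proves (ii).

(f) *Small arcs.* On an arc ending at a zero of $y$, integration by parts gives $r\ge\int(t-t_0)|a|$. Thus

$$2r-Z\ge\int_{t_0}^{t_1}(t_1-t)\big[2(t-t_0)-(t_1-t)\big]\,\frac{|a|}{t_1-t}\,dt .$$

The polynomial factor has integral zero and changes sign once, from negative to positive. By (9), the integral is nonnegative. ∎

## Appendix C

**Proof of Proposition 2.**

(a) *A cubic that beats an exponential.* Let $L=2.05$. Let $\varphi$ be the classical minimum-energy cubic with $\varphi(0)=1$, $\dot\varphi(0)=-1$ and $\varphi(L)=\dot\varphi(L)=0$. Its second derivative runs affinely from $4/L-6/L^2\approx0.523$ to $6/L^2-2/L\approx0.452$. In particular, $\varphi\ge0$ on $[0,L]$.

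The convex function $e^{-t}-\ddot\varphi$ is positive at $0$ and negative at $L$, so it changes sign once. Consequently $e^{-t}-\varphi$ is first convex and then concave. It starts with zero value and slope and is positive at $L$, so it is positive on $(0,L]$.

Likewise, $\int_0^t(e^{-2\tau}-\ddot\varphi^2)\,d\tau$ first increases and then decreases. It is positive on $(0,L]$ because

$$\int_0^L\ddot\varphi^2=\frac4L-\frac{12}{L^2}+\frac{12}{L^3}<0.489<0.491<\frac{1-e^{-2L}}2 .$$

(b) *Replacing the tail.* Let $\boldsymbol\xi$ be the rotation vector of $\mathbf R$. The closed loop linearizes to $\ddot{\boldsymbol\xi}=-(\lambda_1+\lambda_2)\dot{\boldsymbol\xi}-\lambda_1\lambda_2\boldsymbol\xi$. Apply Proposition C to $(\boldsymbol\xi,\dot{\boldsymbol\xi})$, and choose the time unit so that $\mu=1$. There are $\epsilon_n\to0$ and $\mathbf c\ne\mathbf 0$ with

$$\boldsymbol\xi(s_n+t)/\epsilon_n\to\mathbf c\,e^{-t}\quad\text{in }C^2[0,L].\tag{19}$$

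On $[s_n,s_n+L]$, replace $\boldsymbol\xi$ by the cubic with the same initial value and slope and with zero final value and slope. Continue by zero. Divided by $\epsilon_n$, this cubic tends to $\mathbf c\varphi$ in $C^2$.

Along both paths the moment is $\mathbf J$ times the second derivative, up to $O(\epsilon_n^2)$. Hence $\epsilon_n^{-2}(\|\mathbf F\|^2-\|\tilde{\mathbf F}\|^2)$ tends uniformly to a positive multiple of $e^{-2t}-\ddot\varphi^2$. By (a), the integral of this limit over $[0,t]$ is at least a positive multiple of $t$. The effort inequality follows for large $n$.

The function $\epsilon_n^{-2}(\|\boldsymbol\xi\|^2-\|\tilde{\boldsymbol\xi}\|^2)$ starts with zero value and slope. It tends in $C^2$ to $\|\mathbf c\|^2(e^{-2t}-\varphi^2)$, which has positive second derivative at $0$ and is positive on $(0,L]$. So for large $n$ the error is strictly smaller on $(0,L]$. Afterwards the new response has zero error and zero moment. ∎

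**Proof of Proposition 3.** Rescale time and angle so that $\lambda_1=c=1$ and $\lambda_2=b\ge3$.

(a) *The braking ratio.* Put $v=-\dot y$, $a=\ddot y$, $A=\cos y$ and $\sigma=\sin y-v$. By (6), $\dot\sigma=-b\sigma$, so $\sigma>0$. Also $a=Av-b\sigma$.

Whenever $v=0$ we have $\dot v>0$, so $v>0$ for $t>0$. Since $\sin y=v+\sigma>0$, the angle stays positive and decreases to zero. The ratio $q=a/v$ satisfies $q<A$ and

$$
\dot q=v\sin y+(A-q)(b-q),\qquad v\sin y=\frac{b(1-A^2)}{b+A-q}.\tag{20}
$$

Thus $q$ increases strictly from $-\infty$. It must become positive, since otherwise $v$ would never decrease. Let $t_0$ be its zero. For $t\ge t_0$ we have $0\le q<A\le1$, and

$$1-A^2-(A-q)(1-A)\le v\sin y\le2(1-A).$$

Substituting in (20), and using $b-q\ge2$ and $b-1\ge2q$, gives

$$1-q^2\le\dot q\le(1-q)(b-q).\tag{21}$$

(b) *Lower bound.* Let $W=v^2(b+q^2)/(2+2b)$. For $t\ge t_0$, (21) gives

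$$\dot W=\frac{v^2q}{1+b}\,(\dot q-b-q^2)\le-a^2 .$$

Hence $\int_{t_0}^\infty a^2\le bv_0^2/(2+2b)$, where $v_0=v(t_0)$.

By Proposition 1(i), every rival agrees with the response up to $t_0$. Its angular momentum then has norm $J_ev_0$. If it is at rest at time $T$, Cauchy–Schwarz, (2) and (3) give

$$v_0^2\le(T-t_0)\int_{t_0}^T\frac{\|\tilde{\mathbf u}\|^2}{J_e^2}\le(T-t_0)\frac{bv_0^2}{2+2b}.$$

Thus $T-t_0\ge2+2/b$.

(c) *Upper bound.* By (21), $q\ge\tanh(t-t_0)$. So $12/13\le q\le1$ from time $t_0+\ln5$ on. Take this time as the origin, and scale $y$ so that $v(0)=1$. Integrating $\dot v=-qv$ gives $v\le y\le13v/12$.

Now $y\ddot y/\dot y^2\ge12/13>2/3$, so $y^{1/3}$ is convex and lies above its tangent. Therefore

$$\tilde y=y(0)(1-t/\ell)_+^3\le y,\qquad \ell=3y(0)\in[3,13/4].$$

The two curves have the same initial value and slope. Their efforts satisfy

$$
\int_0^t\ddot{\tilde y}^2=\frac4{3\ell}\big[1-(1-t/\ell)_+^3\big]\le\frac49\big[1-(1-t/3)_+^3\big],
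$$

$$
\int_0^ta^2=-\int_0^tqv\dot v\ge\frac6{13}\big(1-e^{-24t/13}\big).
$$

Since $e^{-16/13}<1/3$, convexity gives $e^{-8t/13}\le1-t/3$ on $[0,2]$. This proves the effort inequality there. For $t\ge2$ the last bound is at least $\frac6{13}\cdot\frac{26}{27}=\frac49$. So $\tilde y$ is a rival, and $T^*-t_0\le\ln5+13/4<5$.

(d) *Near sharpness.* Return to the variables of (a). For $t\ge t_0$, (20) gives $\dot q\ge(b-1)(\cos y_0-q)$. Put $s=t_0+0.01$. As $y_0\to0$ and $b\to\infty$, it follows that $q\to1$ uniformly on $[s,\infty)$.

Hence $y(s+t)/v(s)\to e^{-t}$ in $C^2[0,L]$, which is (19). The cubic replacement above is then a rival, and it arrives at $t_0+2.06$. ∎

## Appendix D

**Proof of Proposition 4.** Energy decreases along (7) and (8), so $|y|\le y_0$ and $(y,\dot y)\to0$. If $\zeta\ge1$, the linearization has real poles, and the proof of Proposition 2 applies with $\boldsymbol\xi=y\mathbf e$. Assume from now on that $\zeta=\cos\phi$ with $0<\phi<\pi/2$. Write $a=\ddot y$.

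(a) *The threshold.* For (8), take $\omega_n=1$ and put $\nu=\sin\phi$. Then

$$y^{(j)}(t)=(-1)^j\frac{y_0}{\nu}e^{-\zeta t}\sin\big(\nu t+(1-j)\phi\big).$$

The first braking arc is $\phi<\nu t<\pi-\phi$, and it ends at a zero of $y$. Later arcs are smaller copies of it, up to sign.

On the first arc, (9) says that $H=a+(t_1-t)\dot a$ is nonnegative. The derivative $\dot H=(t_1-t)\ddot a$ has the sign of $\sin(\nu t-3\phi)$. If $\phi\ge\pi/4$, then $H$ decreases to $a(t_1)>0$. Otherwise its minimum is at $\nu t=3\phi$ and equals

$$\frac{y_0}{\nu}e^{-3\phi\cot\phi}\,(\sin2\phi+4\phi-\pi).$$

The last factor increases with $\phi$. So (9) holds exactly when $\zeta\le\zeta^*$, and $\min H\ne0$ when $\zeta\ne\zeta^*$.

(b) *The geodesic law.* On the first arc,

$$r=2y_0\cos\phi\;e^{-\phi\cot\phi},\qquad Z=r\Big(\frac{\pi-2\phi}{\sin2\phi}-1\Big).$$

Since $\phi\cot\phi\ge\cos\phi$, we have $r\le2y_0/e$. The bracket decreases with $\phi$ and is below $1.25$ at $\phi^*\approx0.5603$. Thus, for $\zeta\le\zeta^*$, (10) holds on all arcs when $y_0$ is small.

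If instead (13) holds and $y_0\le\pi/2$, then $Z<1.45$ and $\Lambda(r)\le\Lambda(\pi/e)<2.52$. So (10) holds again. Proposition 1 now gives (i)–(iii) for the geodesic law.

(c) *Small swings of the benchmark.* The origin is a focus of (7). The response is therefore a succession of swings between zeros of $\dot y$, with initial amplitudes $|y_j|\le y_0$ tending to zero.

Divided by $y_j$, a swing solves $\ddot z=-2\zeta\dot z-\sin(y_jz)/y_j$ from $(1,0)$. As $y_j\to0$, this solution tends to the linear one in $C^3$ on bounded intervals. In the limit, the zeros of $z$, $\dot z$ and $\ddot z$ are simple.

So a sufficiently small swing contains exactly one braking arc. That arc ends at a zero of $y$, and its $r$ and $Z$ are $O(|y_j|)$. For $\zeta\ne\zeta^*$, (9) holds or fails on it as in (a).

If $\zeta>\zeta^*$, late swings violate (9), which proves (i). If $\zeta<\zeta^*$ and $y_0$ is small, all swings satisfy (9) and (10), which proves (ii).

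(d) *Large steps of the benchmark.* Rescale time so that $\ddot y=-\dot y-K\sin y$, where $K=1/(4\zeta^2)\ge1/2$. Consider a braking arc with $y>0$, and put $v=-\dot y$. On it,

$$a=v-K\sin y>0,\qquad \dot a=-a+Kv\cos y,$$

so $y$ and $v$ decrease. The arc starts at some $t_0>0$ with $a(t_0)=0$ and $\dot a(t_0)\ge0$. Hence $v(t_0)=K\sin r\le K$ and $r\le\pi/2$.

Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=K\sin y/v$. Then $y\le\alpha$ and $a=v(1-\sin\alpha)$. Differentiation gives

$$-\dot\alpha=K\frac{\cos y}{\cos\alpha}-\tan\alpha\,(1-\sin\alpha)\ge0.199 .$$

Here we used that $\tan\alpha\,(1-\sin\alpha)$ is largest at $\sin\alpha=(\sqrt5-1)/2$, where it is below $0.301$.

The arc is therefore bounded. At its end $\alpha<\pi/2$, and $v>0$ because $\dot v\ge-v$. So $a(t_1)>0$, which forces $y(t_1)=0$. It follows that $t_1-t\le\alpha/0.199$. Also,

$$-\frac{\dot a}a=1-\frac{K\cos y}{1-\sin\alpha}\le1-\frac{\sec\alpha+\tan\alpha}2\le\frac{1-\alpha}2 .$$

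Hence $-(t_1-t)\dot a/a\le1/(8\cdot0.199)<1$, which gives (9).

Next, $Z=v(t_0)(t_1-t_0)-r$ and $\frac{d}{dt}(y/v)=-1+ya/v^2$. Using $v(t_0)\le K$ and $y/\sin y\le\alpha/\sin\alpha$,

$$
Z=v(t_0)\int_{t_0}^{t_1}\frac{ya}{v^2}\,dt\le\int_{t_0}^{t_1}\alpha(1-\sin\alpha)\,dt\le\frac{\pi^2/8-1}{0.199}<1.18 .
$$

Under (13), $\Lambda(r)\le\Lambda(\pi/2)<3.22$. So (10) holds, and Proposition 1 gives (iv). ∎

## Appendix E

**Proof of Proposition 5.** Write $\mathbf x=(\mathbf h,z)$ with $\mathbf h\in\mathbb R^2$. Put $\mu_1=k_x/k_v$ and $\mu_2=a_xk_v/m$.

(a) *Vertical steps.* Here $\mathbf R=\mathbf I$, $\mathbf u=\mathbf 0$, $\mathbf U=f\mathbf E_3$, and

$$\ddot z=-(\mu_1+\mu_2)\dot z-\mu_1\mu_2z .$$

So $z$ keeps its sign and tends monotonically to zero. The control law is defined for all time, so $\mathbf U$ never vanishes. Since $f\to mg$, we have $a:=f/m=g+\ddot z>0$ throughout.

(b) *Climbs.* Let $z<0$, and suppose a rival agrees with the response up to time $s$. Put $\mathbf p=\tilde{\mathbf v}-\mathbf v$. Then $\tilde f^2=m^2\|a\mathbf E_3+\dot{\mathbf p}\|^2$, so (2) and (3) imply (15) with $\mathbf e=\mathbf E_3$.

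For $t$ close to $s$, (16) gives $\tilde z(t)-z(t)\le-P^2/(2Z_{s,t})$. The error inequality requires $\tilde z(t)\ge z(t)$, so $P=0$. Thus $|\tilde f|=f$ on $[s,t]$, and the effort inequality forces $\tilde{\mathbf u}=\mathbf 0$. The agreement extends past $s$. Hence it never ends.

(c) *Descents.* Let $z>0$. The function $a$ exceeds $g$ somewhere and tends to $g$. Choose $s_0<s_1$ with $a(s_0)>a(s_1)$. For large $s_2$, the three partial sums in Proposition B are positive. The vertical motion $z-\varepsilon\delta$ beats the response.

(d) *The tail of a nonvertical step.* Put $\mathbf n=\mathbf R\mathbf e_3$ and $\mathbf Y=(\mathbf h,\dot{\mathbf h},n_1,n_2,\omega_1,\omega_2)$. Near hover, the set $\mathbf Y=\mathbf 0$ consists of vertical motions with pure yaw and is invariant. So, for large $t$, $\dot{\mathbf Y}=(\mathbf A+\mathbf B(t))\mathbf Y$ with $\mathbf B\to0$. The vector $\mathbf Y$ does not vanish there, since $\mathbf h$ is analytic in time and $\mathbf h(0)\ne\mathbf 0$.

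In tracking-error coordinates, the full linearization is block triangular with eigenvalues $-\mu_1,-\mu_2,-\lambda_1,-\lambda_2$. The eigenvalues of $\mathbf A$ are among these. The linearized equations include $\ddot{\mathbf h}=g(n_1,n_2)$ and $(\dot n_1,\dot n_2)=(\omega_2,-\omega_1)$. Every eigenvector of $\mathbf A$ therefore has a nonzero $\mathbf h$ component.

Each derivative of $\mathbf h$ is a smooth function of the state that vanishes on $\mathbf Y=\mathbf 0$. It thus equals its linearization up to $o(\|\mathbf Y\|)$. Proposition C yields $\epsilon_n\to0$ and $\mathbf c\ne\mathbf 0$ with

$$\mathbf h(s_n+t)/\epsilon_n\to\mathbf c\,e^{-\mu t}\quad\text{in }C^4\text{ on bounded intervals}.$$

(e) *Effort near hover.* We use differential flatness (cf. [13]). Write $\mathbf R=\mathbf Q\exp(\psi S(\mathbf e_3))$, where $\mathbf Q$ is the shortest rotation taking $\mathbf E_3$ to $\mathbf n$. Since $f\mathbf n=m(\ddot{\mathbf h},g+\ddot z)$, any functions $(\mathbf h,z,\psi)$ near hover determine a solution of (1).

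The effort $\|\mathbf F\|^2$ is then a smooth function $\Phi(\mathbf H,\mathbf w)$. Here $\mathbf H=(\ddot{\mathbf h},\mathbf h^{(3)},\mathbf h^{(4)})$, and $\mathbf w=(\ddot z,z^{(3)},z^{(4)},\psi,\dot\psi,\ddot\psi)$. Conjugation by $\operatorname{diag}(-1,-1,1)$ preserves (1) and (2), so $\Phi$ is even in $\mathbf H$. Its Hessian at the origin follows from (2) and the linearized equations in (d). As $(\mathbf H,\mathbf w)\to0$,

$$
\Phi(\mathbf H,\mathbf w)=\Phi(\mathbf 0,\mathbf w)+\frac{m^2}4\|\ddot{\mathbf h}\|^2+\frac{(J_2h_1^{(4)})^2+(J_1h_2^{(4)})^2}{2d^2g^2}+o(\|\mathbf H\|^2).\tag{22}
$$

(f) *An improving variation.* Let $\chi(x)=\int_0^x\xi^4(1-\xi)^4d\xi$. On $[0,\ell]$ put $X(\tau)=\chi(\tau/\ell)$ and $\delta=e^\tau X'\ge0$. Extended by zero, $\delta$ is $C^3$. For $j=2,4$,

$$
G_j(\tau):=\int_0^\tau e^{-\xi}\delta^{(j)}(\xi)\,d\xi=\sum_{i=0}^j\binom ji\ell^{-i}\chi^{(i)}(\tau/\ell).
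$$

All terms are positive when $0<\tau/\ell\le x_0$, for a small fixed $x_0$. On the rest of the interval, the term $i=0$ dominates once $\ell$ is large. Fix such an $\ell$. Then $G_2,G_4>0$ on $(0,\ell]$, and $G_4'(0)>0$.

Keep $z$ and $\psi$ unchanged, and set

$$\tilde{\mathbf h}=\mathbf h-\varepsilon\epsilon_n\delta(\tau)\,\mathbf c,\qquad\tau=\mu(t-s_n).$$

This response equals the original outside $0\le\tau\le\ell$. On that window, (22) shows that $\epsilon_n^{-2}(\|\tilde{\mathbf F}\|^2-\|\mathbf F\|^2)$ tends uniformly to

$$\sum_{j=2,4}C_j\big[-2\varepsilon e^{-\tau}\delta^{(j)}+\varepsilon^2(\delta^{(j)})^2\big],\qquad C_j>0 .$$

For a fixed small $\varepsilon$, the integral of this limit over $[0,\tau]$ is at most $-C\tau$ with $C>0$. So the effort inequality holds for large $n$.

Taking also $\varepsilon\delta<e^{-\tau}$, we have for large $n$

$$\|\tilde{\mathbf h}\|^2-\|\mathbf h\|^2=-\varepsilon\epsilon_n\delta\,\big(2\,\mathbf c\cdot\mathbf h-\varepsilon\epsilon_n\delta\|\mathbf c\|^2\big)\le0,$$

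strictly where $\delta>0$. The response is beaten. ∎

## References

[1] M. Ramp and E. Papadopoulos, "Geometric surface-based tracking control of a quadrotor UAV," *Mediterranean Conf. Control and Automation*, 2018. arXiv:1802.08920.

[2] M. Ramp and E. Papadopoulos, "Geometric surface-based tracking control of a quadrotor UAV under actuator constraints," arXiv:1809.03898, 2018.

[3] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," *IEEE Conf. Decision and Control*, 2010.

[4] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Engineering*, vol. 86, 1964.

[5] M. Krstić and P. Tsiotras, "Inverse optimal stabilization of a rigid spacecraft," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[6] R. A. Freeman and P. V. Kokotović, "Inverse optimality in robust stabilization," *SIAM J. Control and Optimization*, vol. 34, 1996.

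[7] N. M. Horri, P. Palmer, and M. Roberts, "Energy optimal spacecraft attitude control subject to convergence rate constraints," *Control Engineering Practice*, vol. 19, 2011.

[8] R. Wenczel and R. Hill, "Continuous-time performance limitations for overshoot and resulted tracking measures," arXiv:1103.4198, 2011.

[9] X.-Q. Dao, L.-M. Nguyen, and N.-B. Le, "How tuning, reference preview, actuator modeling, and fallback policies change quadrotor controller comparisons: A reproducible simulation study," arXiv:2610.35165, 2026.

[10] K. D. Bilimoria and B. Wie, "Time-optimal three-axis reorientation of a rigid spacecraft," *J. Guidance, Control, and Dynamics*, vol. 16, 1993.

[11] F. Bullo and R. M. Murray, "Proportional derivative (PD) control on the Euclidean group," *European Control Conf.*, 1995.

[12] P. Tsiotras and J. M. Longuski, "A new parameterization of the attitude kinematics," *J. Astronautical Sciences*, vol. 43, 1995.

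[13] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," *IEEE Int. Conf. Robotics and Automation*, 2011.
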